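# A constant amount of negative probability replaces negation in propositional probabilistic logic programs

Claude

*Autonomous unpublished manuscript*

*Keywords:* Negative probability; Negation; Translation; Monotone circuits; Lower bounds

## Abstract

Buchman and Poole showed how to replace negations in probabilistic logic programs (PLPs) by negative rule probabilities. The negativity of the translated program, meaning the total absolute weight of its realizations, can be exponential. We show that this is unavoidable without auxiliary variables, even using cycles, and we determine how much negativity is needed with them.

A fixed list of negative probabilities $-\alpha_1,\dots,-\alpha_k$, each used in a single rule, suffices for all consistent propositional PLPs if and only if $\sum_i \alpha_i/(1+\alpha_i)\ge 1$. In particular, two facts of probability $-1$ suffice, and the infimum of the negativities that suffice is $e^2$. The representation is exact. It has polynomial size when the source program has two-valued well-founded models, for example when it is stratified.

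Low negativity has a price. For some programs with $m$ probabilistic rules, negativity $K$ requires $\Omega(m^2/K^2)$ probabilistic rules. This bound is tight for $9\le K\le\sqrt{m/\log m}$.

## 1. Introduction

Buchman and Poole [2,3] proposed negative probabilities as a substitute for negation in PLPs. Their translation applies to strongly consistent programs whose deterministic rules have no negations. It replaces a rule with $j\ge1$ negations by $2^j$ rules, half of which have negative probabilities. They point out that approximate inference may not survive the introduction of negative values. The usual measure of this danger is the total absolute weight of a signed distribution, which governs the cost of sampling from it [14]. In their translation this weight can grow exponentially with the program.

In this paper we find the least amount of negative probability that can replace negation in propositional programs, when auxiliary variables are allowed. The answer is a sharp threshold (Theorem 2). Below it, even a three-rule program with one negation cannot be represented. At the threshold, every consistent program can. We also prove a lower bound on the number of probabilistic rules needed for a given negativity (Theorem 3), and match it over most of its range (Theorem 4).

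Jha and Suciu [11] and Van den Broeck et al. [17] used negative weights on auxiliary variables for exact inference, adding new ones for each constraint or quantifier. Buchman and Poole [4] later showed that real parameters are not fully expressive for relational programs, and turned to complex ones. We know of no earlier bound on negativity that is independent of the program.

Our question has a classical counterpart. Markov [12] showed that $\lceil\log_2(n+1)\rceil$ NOT gates are sufficient, and sometimes necessary, for circuits on $n$ inputs. Fischer [7] attained this bound with polynomial overhead, and Morizumi [13] showed that bounded-error randomization saves only a constant number of NOT gates.

Our main tool is a monotone circuit that isolates one of $2^L$ strings with probability nearly $1/e$, using $O(L^2)$ coins. Talagrand's random DNF [16] isolates a term with constant probability (see [5]), but has exponential size. Restricting to a slice of the cube [1,9] gives polynomial size, but a success probability that tends to zero. We obtain both properties by taking the terms of the DNF from a convolutional code.

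## 2. Programs

### 2.1. Propositional programs

We follow [3]. A **rule** has the form $p: h\longleftarrow body$, where $p\le1$ is real, $h$ is an atom, and $body$ is a conjunction of literals not involving $h$. Rules with $p=0$ are discarded. A rule is **deterministic** if $p=1$, and **probabilistic** otherwise. A **fact** is a rule with an empty body. A **program** is a finite multiset of rules, and its **size** is the number of literal occurrences in it.

A **realization** keeps all deterministic rules and a subset of the probabilistic ones. Its **weight** is the product of $p$ over the rules kept and $1-p$ over the rules omitted. The weights sum to 1. If every realization of $R$ has a unique stable model, then $R$ is **consistent**, and $\mathrm P_R(M)$ is the total weight of the realizations whose model is $M$.

A **PLP-naf** may have negations, but has no negative probabilities. A **negation-free** program may have negative probabilities. It is always consistent: the stable model of a realization is its least model, which can only grow when more rules are kept.

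For a consistent PLP-naf $R$ with $m$ probabilistic rules, let $T(R)$ be the least size (gates and outputs) of a Boolean circuit that maps the $m$ bits of a realization to its stable model. We call $R$ **sound** if every realization has a two-valued well-founded model. Acyclic and stratified programs are sound. A two-valued well-founded model is the unique stable model, and is computable in polynomial time [18]. Hence, for sound programs, such a circuit can be built in polynomial time. In asymptotic bounds we assume $m\ge2$.

### 2.2. Representation

A program $Q$ **represents** $R$ if the marginal of $\mathrm P_Q$ on the atoms of $R$ is $\mathrm P_R$. It **properly represents** $R$ if, in addition:

1. every probabilistic rule of $Q$ is a fact whose head is a **noise variable**, that is, a new atom heading no other rule; and
2. the joint distribution of all the other atoms, including the auxiliary ones, is nonnegative.

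Our lower bounds hold for all representations. Our constructions give proper ones.

### 2.3. Measuring negative probabilities

Let the negative rules of $Q$ have probabilities $-\alpha_1,\dots,-\alpha_k$, and put
$$t_i=\frac{\alpha_i}{1+\alpha_i}.$$
Since $(1-t_i)(1+\alpha_i)=1$, a rule of probability $-\alpha_i$ exactly cancels a copy of itself of probability $t_i$ [3, Example 8].

**Definition 1.** The **cancellation**, **negative strength** and **negativity** of $Q$ are, respectively,
$$\tau(Q)=\sum_i t_i,\qquad \sigma^-(Q)=\sum_i\ln\frac1{1-t_i},\qquad \|Q\|=\prod_i(1+2\alpha_i)=\prod_i\frac{1+t_i}{1-t_i}.$$

Here $\sigma^-(Q)$ is the total magnitude of the negative "strengths" of [3], and $\|Q\|$ is the sum of the absolute weights of all realizations.

Dividing the absolute weights by $\|Q\|$ gives a product probability measure. Under this measure, $\|Q\|$ times the sign of the weight times the indicator of an event is an unbiased estimate of the event's probability. Thus $O(\|Q\|^2/\varepsilon^2)$ samples give additive error $\varepsilon$ with constant confidence.

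With $\beta=\prod_i(1-t_i)$, the weight of keeping exactly the set $Z$ of negative rules is
$$\prod_{i\in Z}(-\alpha_i)\prod_{i\notin Z}(1+\alpha_i)=\frac1\beta\prod_{i\in Z}(-t_i).\tag{1}$$

## 3. Motivating the need for auxiliary variables

All our lower bounds use the following program.

**Example 1.** For $0\le\delta\le\frac12$, let $R_{n,\delta}$ consist of
$$\tfrac12: a_i,\qquad 1-\delta: b_i\longleftarrow\neg a_i,\qquad \delta: b_i\longleftarrow a_i\qquad(i=1,\dots,n).$$
The pairs $(a_i,b_i)$ are independent. In each pair, the two assignments with exactly one true atom have probability $(1-\delta)/2$ each, and the other two have probability $\delta/2$ each.

The program is acyclic. For $\delta>0$ it is non-extreme (every model has positive probability), and the translation of [3] applies to it. For $\delta=\frac14$ the translation is
$$\tfrac12: a_i,\qquad \tfrac34: b_i,\qquad -2: b_i\longleftarrow a_i,$$
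whose negativity is $5^n$.

No program on the same atoms avoids exponential negativity.

**Proposition 1.** *Let $0<\delta<\frac12$. If a negation-free program $Q$, possibly cyclic, represents $R_{n,\delta}$ without auxiliary variables, then $\|Q\|\ge e^{\sigma^-(Q)}\ge(2\delta)^{-n}$.*

**Proof.** For an atom $g$, let $q_g$ be the product of $1-p$ over the facts with head $g$. Then $\prod_gq_g=\mathrm P(\emptyset)=(\delta/2)^n$, so every $q_g$ is positive.

Let $r_g$ be the product of $1-p$ over the rules whose body is exactly $g$. Let $W_g\ge1$ be the same product over the negative ones only, so that $0\le r_g\le W_g$. The least model is $\{g\}$ exactly when some fact for $g$ is kept, no fact for another atom is kept, and no rule with body $g$ is kept. Therefore
$$\frac{1-\delta}{\delta}=\frac{\mathrm P(\{g\})}{\mathrm P(\emptyset)}=\Big(\frac1{q_g}-1\Big)r_g\le\Big(\frac1{q_g}-1\Big)W_g\le\frac{W_g}{q_g}-1 .$$
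The first inequality holds because the left side is positive, so that $1/q_g-1>0$. Thus $W_g\ge q_g/\delta$, and multiplying over the $2n$ atoms gives $e^{\sigma^-(Q)}\ge\prod_gW_g\ge(2\delta)^{-n}$. □

From now on, auxiliary variables are allowed.

## 4. Programs with cancellation below 1 cannot always represent one negation

Harris's inequality [10] states that, under a product probability measure, decreasing events $E$ and $F$ satisfy $\Pr(E\cap F)\ge\Pr(E)\Pr(F)$. Part of it survives a small amount of negative probability.

**Theorem 1.** *Let $Q$ be negation-free with $\tau=\tau(Q)<1$. For any atoms $a$ and $b$,*
$$\mathrm P_Q(\neg a\wedge\neg b)\ \ge\ (1-\tau)^2\,\mathrm P_Q(\neg a)\,\mathrm P_Q(\neg b).$$
*Consequently, every negation-free program representing $R_{1,\delta}$ has cancellation at least $1-\sqrt{2\delta}$.*

**Proof.** For a family $\mathcal F$ of subsets of $\{1,\dots,k\}$, let $I(\mathcal F)=\sum_{Z\in\mathcal F}\prod_{i\in Z}(-t_i)$. (Such sums are familiar from Shearer's work on the local lemma [15].) We claim that if $\mathcal F$ is nonempty and closed under subsets, then
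$$1-\tau\le I(\mathcal F)\le1 .$$
This is clear for $k=0$. Otherwise, write $I(\mathcal F)=I(\mathcal F_0)-t_kI(\mathcal F_1)$, where $\mathcal F_0$ consists of the members avoiding $k$, and $\mathcal F_1$ of the other members with $k$ removed. By induction, $I(\mathcal F_0)\in[1-\tau+t_k,1]$. Also $I(\mathcal F_1)\in[0,1]$, whether or not $\mathcal F_1$ is empty. The claim follows.

Let $Q_0$ be $Q$ without its negative rules, and let $E$ be the event that certain atoms are all false. Fix a realization of $Q_0$. The sets $Z$ of negative rules whose addition gives a least model in $E$ form a family closed under subsets. This family is nonempty exactly when the least model of the fixed realization is in $E$. By (1) and the claim,
$$\frac{1-\tau}{\beta}\,\mathrm P_{Q_0}(E)\le\mathrm P_Q(E)\le\frac1\beta\,\mathrm P_{Q_0}(E).$$
Harris's inequality applies to $Q_0$, so
$$\mathrm P_Q(\neg a\wedge\neg b)\ge\frac{1-\tau}\beta\,\mathrm P_{Q_0}(\neg a)\,\mathrm P_{Q_0}(\neg b)\ge(1-\tau)\,\beta\,\mathrm P_Q(\neg a)\,\mathrm P_Q(\neg b).$$
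Finally, $\beta\ge1-\tau$. For $R_{1,\delta}$, the inequality reads $\delta/2\ge(1-\tau)^2/4$. □

A single negative rule has cancellation below 1, however large its magnitude. It therefore cannot represent $R_{1,0}=\{\frac12:a,\ \ b\longleftarrow\neg a\}$.

## 5. Monotone circuits can sample with constant success probability

This section uses no negative probabilities. A **coin** is an independent random bit. A monotone (AND/OR) circuit on coins is a negation-free program, with a probabilistic fact for each coin and deterministic rules for each gate.

### 5.1. Samplers

**Definition 2.** A **sampler** for a distribution $\pi$ on $\{0,1\}^L$ is a monotone circuit on coins with outputs $some$, $many$ and $out_{j,v}$, for $1\le j\le L$ and $v\in\{0,1\}$. It **succeeds** when $some\wedge\neg many$ holds. We require that:

1. on success, exactly one of $out_{j,0}$ and $out_{j,1}$ is true for each $j$; and
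2. conditioned on success, the string spelled by these outputs has distribution $\pi$.

The **yield** of the sampler is its probability of success.

On success, every bit of the string is available together with its complement. By De Morgan's laws, any Boolean circuit can then be applied to the string by a monotone circuit of twice the size, which again supplies complements.

### 5.2. Uniform strings

**Lemma 1.** *Fix $\varepsilon>0$. The uniform distribution on $\{0,1\}^L$ has a sampler of size polynomial in $L$, with $O(L^2)$ fair coins and yield at least $e^{-1}-\varepsilon$.*

**Proof.** Choose $\eta\in(0,1)$ with $e^{6\eta}<2$ and $\exp(-e^{6\eta})\ge e^{-1}-\varepsilon$. Let $q=2^w$ satisfy $L/\eta\le q<2L/\eta$. We may assume $L\ge2w$: this holds for all large $L$, and surplus output bits can be ignored.

*The code.* Index the bits of $u\in\mathbb F_2^L$ cyclically. The $j$th **window** of $u$ is $(u_j,\dots,u_{j+2w-1})$, which we read linearly as a pair $(y,y')\in\mathbb F_q^2$. Given $\gamma_1,\dots,\gamma_L\in\mathbb F_q$, put
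$$c_j(u)=y+\gamma_jy',\qquad d(u)=|\{j:c_j(u)\ne0\}|,\qquad \Phi=\sum_{u\ne0}\big(2^{-d(u)}+4^{-d(u)}\big).$$
Each $c_j$ is $\mathbb F_2$-linear. We show that some choice of the $\gamma_j$ gives $\Phi\le e^{6\eta}$.

Choose the $\gamma_j$ independently and uniformly. Let $\nu(u)$ be the number of nonzero windows of $u$. Each of them is mapped to zero with probability at most $1/q$, independently of the others. Also, $\nu(u)\ge2w$ for $u\ne0$. Hence, for $u\neq 0$,
$$\mathbb E\,2^{-d(u)}\le\Big(\frac{1+1/q}2\Big)^{\nu(u)}\le e^{\eta}\,2^{-\nu(u)},\qquad \mathbb E\,4^{-d(u)}\le\Big(\frac{1+3/q}4\Big)^{\nu(u)}\le \frac{e^{3\eta}}{q^{2}}\,2^{-\nu(u)}.$$

Group the strings $u\ne0$ by their collection of maximal cyclic runs of at least $2w$ zeros. If these runs have lengths $r_1,\dots,r_h$, then $\nu(u)=L-\sum_i(r_i-2w+1)$. The group has at most $2^{L-\sum r_i}$ members, so it contributes at most $(2/q^2)^h$ to $\sum_{u\ne0}2^{-\nu(u)}$. There are at most $L^{2h}/h!$ collections of $h$ runs. Thus
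$$\sum_{u\ne0}2^{-\nu(u)}\le e^{2L^2/q^2}\le e^{2\eta^2},\qquad \mathbb E\,\Phi\le e^{3\eta}(1+\eta^2)e^{2\eta^2}\le e^{6\eta}.$$
Fix the $\gamma_j$ so that $\Phi\le e^{6\eta}$. Since $\Phi<2$, we have $d(u)\ge1$ for all $u\ne0$.

*Isolation.* Take $Lq$ fair coins $x_{j,y}$, where $y\in\mathbb F_q$. Call $u$ **alive** if $x_{j,c_j(u)}$ is true for every $j$.

The zero string is alive with probability $2^{-L}$. Given this, the event that $u\ne0$ is alive is increasing in the remaining coins, and has probability $2^{-d(u)}\le\frac12$. By Harris's inequality, and since $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$, zero is the only alive string with probability at least
$$2^{-L}\prod_{u\ne0}\big(1-2^{-d(u)}\big)\ge2^{-L}e^{-\Phi}.$$
Permuting the coins by $(j,y)\mapsto(j,y+c_j(u))$ translates the set of alive strings by $u$. So all strings are equally likely to be the only alive one. Exactly one string is alive with probability at least $e^{-\Phi}\ge e^{-1}-\varepsilon$.

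*The circuit.* We use the trellis of the code, as in Viterbi's algorithm [19]. Form a graph with $L$ cyclically arranged layers, each having one vertex for each of the $q^2$ window values. Join windows in consecutive layers if they agree on their overlap. Strings then correspond bijectively to closed walks that go once around the layers.

Call the vertex $(y,y')$ of layer $j$ open if $x_{j,y+\gamma_jy'}$ is true. A string is alive exactly when all the vertices of its walk are open. Whether a given vertex lies on such a walk is computed by $L$ monotone reachability steps. Taking disjunctions, we get polynomial-size monotone circuits for
$$out_{j,v}=\text{“some alive }u\text{ has }u_j=v\text{”}.$$
Put $some=out_{1,0}\vee out_{1,1}$ and $many=\bigvee_j(out_{j,0}\wedge out_{j,1})$. The circuit succeeds exactly when one string is alive. □

### 5.3. Arbitrary rule probabilities

**Lemma 2.** *For each $\varepsilon>0$ there is a constant $\kappa$ with the following property. Let $\pi$ be a product distribution on $\{0,1\}^m$ with real marginals in $(0,1)$. A sampler for the uniform distribution on $m+\kappa$ bits, with yield $y$, extends to a sampler for $\pi$ with yield at least $(1-\varepsilon)y$. The extension adds $O(m\log m)$ coins and polynomially many gates.*

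The proof, a monotone form of rejection sampling, is in Appendix A.1.

## 6. Programs with cancellation 1 can represent all negations

### 6.1. Conditioning on success

A few negative facts can carry out the conditioning in Definition 2. We send all unwanted realizations to one model, where their weights cancel. That model is built by saturation, a technique of Eiter and Gottlob [6].

**Lemma 3.** *Let $Q_0$ be a monotone circuit on coins, with gates $some$ and $many$, and let $E$ be the event $some\wedge\neg many$. Suppose that $\sum_it_i=1$ and $\mathrm P_{Q_0}(E)\ge\beta=\prod_i(1-t_i)$. Form $Q$ by adding*
$$\begin{aligned}
&\beta/\mathrm P_{Q_0}(E): keep, && top\longleftarrow many,\\
&-\alpha_i: z_i\quad(1\le i\le k), && top\longleftarrow some\wedge keep\wedge z_i\quad(1\le i\le k),\\
&g\longleftarrow top\quad(\text{each gate }g\text{ of }Q_0),\quad && top\longleftarrow z_i\wedge z_j\quad(i<j).
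\end{aligned}$$
*Then the joint distribution of the non-noise atoms of $Q$ is $\mathrm P_{Q_0}(\,\cdot\mid E)$, with $top$ false.*

**Proof.** Fix $keep$ and the coins of $Q_0$, and let $M$ be the set of true gates of $Q_0$. If no rule for $top$ fires given $M$ and the $z_i$, then the non-noise part of the least model is $M$. Otherwise it is the model $\top$, in which all non-noise atoms are true. There are three cases.

1. If $many$ holds, the result is always $\top$.
2. If neither $many$ nor $some\wedge keep$ holds, the result is $M$ exactly when at most one $z_i$ is true. By (1), this has weight $(1-\sum_it_i)/\beta=0$.
3. If $E$ and $keep$ hold, the result is $M$ exactly when no $z_i$ is true. This has weight $1/\beta$.

Hence each model $M$ with $top$ false receives weight
$$\mathrm P_{Q_0}(M\wedge E)\cdot\frac{\beta}{\mathrm P_{Q_0}(E)}\cdot\frac1\beta=\mathrm P_{Q_0}(M\mid E).$$
These weights sum to 1, so $\top$ receives weight 0. □

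**Example 2.** With two facts of probability $-1$, the assignments $00,01,10,11$ to $(z_1,z_2)$ have weights $4,-2,-2,1$. Case 2 has weight $4-2-2=0$, and case 3 has weight 4. A yield of $\frac14$ is therefore enough.

### 6.2. The threshold

When $\sum_it_i=1$, the required yield $\prod_i(1-t_i)$ is always below $1/e$, but can be arbitrarily close to it. This is exactly the range that Lemma 1 supplies.

**Theorem 2.** *Fix $\alpha_1,\dots,\alpha_k>0$, and let $\tau=\sum_i\alpha_i/(1+\alpha_i)$.*

1. *If $\tau<1$, there is a non-extreme acyclic PLP-naf with three rules that is not represented by any negation-free program whose list of negative probabilities is $-\alpha_1,\dots,-\alpha_k$.*
2. *If $\tau\ge1$, every consistent propositional PLP-naf $R$ with $m$ probabilistic rules is properly represented by a negation-free program whose only negative rules are $k$ facts with these probabilities. This program has $O(m^2)$ probabilistic facts and size polynomial in $m$ and $T(R)$. In particular, its size is polynomial in that of $R$ if $R$ is sound.*

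*The constants in part 2 depend only on $\alpha_1,\dots,\alpha_k$.*

**Proof.** For part 1, apply Theorem 1 with $0<\delta<(1-\tau)^2/2$.

For part 2, first let $\tau=1$. Then $\beta<\prod_ie^{-t_i}=e^{-1}$. Let $\pi$ be the product distribution of the realizations of $R$. Lemmas 1 and 2, with $\varepsilon$ small enough, give a sampler for $\pi$ with $O(m^2)$ coins and yield at least $\beta$. Apply the stable-model circuit of $R$ to the sampled string, and name its outputs by the atoms of $R$. Conditioned on success, these atoms have distribution $\mathrm P_R$. Lemma 3 now gives a proper representation.

If $\tau>1$, put $t_i'=t_i/\tau$ and $\alpha_i'=t'_i/(1-t'_i)<\alpha_i$, and use the construction for the $\alpha_i'$. Then replace each $z_i$ by the conjunction of two noise variables with probabilities $-\alpha_i$ and $\alpha_i'/\alpha_i$. The conjunction is true with weight $-\alpha'_i$, so the distribution of the non-noise atoms is unchanged. □

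**Corollary 1.** *For representing all consistent propositional PLPs-naf without negations:*

1. *Two facts of probability $-\alpha$ suffice if and only if $\alpha\ge1$.*
2. *Every bound above $1$ on the negative strength suffices, and no bound below $1$ does.*
3. *Every bound above $e^2$ on the negativity suffices, and no bound below $e^2$ does.*

**Proof.** The first claim is a case of Theorem 2. Next, $k$ facts of probability $-1/(k-1)$ have $\tau=1$. Their negative strength is $k\ln\frac k{k-1}\to1$, and their negativity is $\big(\frac{k+1}{k-1}\big)^k\to e^2$.

Conversely, $\sigma^-(Q)\ge\tau(Q)$ and $\|Q\|\ge e^{2\tau(Q)}$. A bound below $1$ or $e^2$, respectively, keeps $\tau(Q)$ bounded away from 1. Theorem 1 then excludes $R_{1,\delta}$ for small $\delta>0$. □

### 6.3. Computing the translation

Theorem 2 is a statement about size. The probability of $keep$ depends on the exact yield in Lemma 1, and we do not know how to compute that number in polynomial time. A sampler with more coins avoids the difficulty.

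**Proposition 2.** *Fix positive rationals $\alpha_1,\dots,\alpha_k$ with $\tau\ge1$. For sound PLPs-naf with rational probabilities, a program as in Theorem 2(2), but with polynomially many probabilistic facts in place of $O(m^2)$, can be computed in deterministic polynomial time.*

The proof is in Appendix A.2.

## 7. Trading negativity for probabilistic rules

### 7.1. Low negativity requires many probabilistic rules

The quadratic number of facts in Theorem 2 is necessary, however many deterministic rules are used.

**Theorem 3.** *If a negation-free program $Q$ with $s$ probabilistic rules represents $R_{n,\delta}$, where $0\le\delta\le\frac1{2n}$, then*
$$s\ \ge\ \frac{n^2}{16\,\|Q\|^2}.$$

**Proof.** Let $K=\|Q\|$. Draw a realization $x\in\{0,1\}^s$ from the product measure $\mu$ of Section 2.3, and write $\mu_i=\Pr(x_i=1)$. Let $f(x)$ be its least model, restricted to the atoms of $R_{n,\delta}$. The map $f$ is monotone.

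Let $A$ be the set of the $2^n$ models containing exactly one of $a_i,b_i$ for each $i$. No member of $A$ contains another. Define the increasing events
$$U=\{f(x)\supseteq M\text{ for some }M\in A\},\qquad V=\{f(x)\supsetneq M\text{ for some }M\in A\}.$$
Then $V\subseteq U$ and $U\setminus V=\{f(x)\in A\}$. Let $Y$ equal $f(x)$ on $U\setminus V$, a special symbol outside $U$, and a second special symbol on $V$. We bound its entropy $H(Y)$, in bits, from both sides.

For $M\in A$,
$$\mu(Y=M)\ge\frac{\mathrm P_Q(M)}K=\frac{2^{-n}(1-\delta)^n}K\ge\frac{2^{-n}}{2K}.$$
So the law of $Y$ is a mixture that gives weight $1/(2K)$ to the uniform distribution on $A$. By concavity of entropy,
$$H(Y)\ge\frac n{2K}.\tag{2}$$

For a function $F$ of $x$, let $\mathrm{Inf}_i(F)$ be the probability that flipping $x_i$ changes $F$. Let $x_{-i}$ denote the coordinates other than $x_i$. By the chain rule and the independence of the coordinates,
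$$H(Y)=\sum_iI(Y;x_i\mid x_1,\dots,x_{i-1})\le\sum_iI(Y;x_i\mid x_{-i})=\sum_iH(x_i)\,\mathrm{Inf}_i(Y).$$
Two neighboring points of $U\setminus V$ have comparable images in $A$, and hence equal images. So a flip that changes $Y$ also changes $1_U$ or $1_V$, and $\mathrm{Inf}_i(Y)\le\mathrm{Inf}_i(1_U)+\mathrm{Inf}_i(1_V)$.

For an increasing indicator $F$, we have $\mathrm{Cov}(F,x_i)=\mu_i(1-\mu_i)\,\mathrm{Inf}_i(F)$. Bessel's inequality gives
$$\sum_i\mu_i(1-\mu_i)\,\mathrm{Inf}_i(F)^2\le\mathrm{Var}(F)\le\tfrac14 .$$
The standard bound $H(x_i)\le2\sqrt{\mu_i(1-\mu_i)}$ and Cauchy–Schwarz now give $\sum_iH(x_i)\,\mathrm{Inf}_i(F)\le\sqrt s$. Applying this to $1_U$ and $1_V$, we get $H(Y)\le2\sqrt s$. Together with (2), this proves the theorem. □

### 7.2. A matching construction

We combine short samplers using Berkowitz's observation [1] that negation is monotone on a slice.

**Lemma 4.** *For integers $1\le h\le L$, the uniform distribution on $\{0,1\}^L$ has a sampler of size polynomial in $L$, with $O(L^2/h)$ fair coins and yield at least $1/(68\sqrt h)$.*

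**Proof.** Take $16h$ independent samplers from Lemma 1, each for $\lceil L/h\rceil$ bits and with yield at least $\frac14$. They use $O(L^2/h)$ coins in total. Call their $some$ and $many$ outputs **flags**, and let $S$ be the number of true flags.

The number of successes has mean at least $4h$ and variance at most $4h$. By Chebyshev's inequality, it is below $h$ with probability at most $\frac49$. The variance of $S$ is at most $16h$, so $|S-\mathbb ES|>8\sqrt h$ with probability at most $\frac14$. Both events are avoided with probability greater than $\frac14$, and then $S$ takes one of at most $17\sqrt h$ values. Hence, for some $r$,
$$\Pr(S=r\text{ and at least }h\text{ samplers succeed})\ge\frac1{68\sqrt h}.\tag{3}$$

When $S=r$, a flag is false exactly when at least $r$ other flags are true. Thresholds have polynomial-size monotone circuits. So every polynomial-size circuit on the flags agrees, when $S=r$, with a polynomial-size monotone one.

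Let the new $many$ be "$S\ge r+1$". Let the new $some$ be the conjunction of "$S\ge r$" and the monotone version of "at least $h$ samplers succeed". Success is then the event in (3). Output the first $L$ bits of the concatenated strings of the first $h$ successful samplers, selecting these samplers by the same device. Given all the flags, their strings are independent and uniform. □

**Theorem 4.** *Let $R$ be a consistent propositional PLP-naf with $m$ probabilistic rules, and let $K\ge9$. Then $R$ is properly represented by a negation-free program with two negative facts, negativity at most $K$, size polynomial in $m$ and $T(R)$, and*
$$O\big(m^2/K^2+m\log m\big)$$
*probabilistic facts. If all probabilistic rules of $R$ have probability $\frac12$, the term $m\log m$ can be replaced by $m$.*

**Proof.** For $K<273$, use Theorem 2 with two facts of probability $-1$, whose negativity is 9.

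Otherwise, take $\varepsilon=\frac12$ in Lemma 2, and let $L=m+\kappa$ and $h=\min(L,\lfloor(K/273)^2\rfloor)$. Lemmas 4 and 2 give a sampler for the realizations of $R$ with the stated number of coins, and with yield at least $\beta=1/(136\sqrt h)$. If all the probabilities are $\frac12$, Lemma 2 is not needed.

Since $\beta\le\frac14$, there are $t_1,t_2\in(0,1)$ with $t_1+t_2=1$ and $(1-t_1)(1-t_2)=t_1t_2=\beta$. Apply the stable-model circuit and Lemma 3 as before. The negativity is
$$\frac{(1+t_1)(1+t_2)}\beta=1+\frac2\beta\le273\sqrt h\le K.\qquad\square$$

**Corollary 2.** *For $9\le K\le\sqrt{m/\log m}$, and also for each fixed $K>e^2$, the worst-case number of probabilistic rules needed to represent a consistent propositional PLP-naf having at most $m$ probabilistic rules, without negations and with negativity at most $K$, is $\Theta(m^2/K^2)$.*

**Proof.** The upper bounds come from Theorem 4, and from Theorem 2 with the facts used in Corollary 1. For the lower bound, apply Theorem 3 with $n=\lfloor m/3\rfloor$ and $\delta=\frac1{2n}$. □

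## 8. Conclusions

With auxiliary variables, the negative probability needed to remove negations from a consistent propositional PLP does not grow with the program. Any list of negative probabilities that can express one deterministic negation can express all the negations of any such program. For sound programs the translation has polynomial size, and its marginals can be estimated from $O(1/\varepsilon^2)$ samples. The price is a quadratic number of probabilistic facts, and this price is necessary in the worst case.

One open problem is whether the optimal number of facts can be attained by a polynomial-time translation.

Another is whether constant negativity and polynomial size can be combined for all the strongly consistent translatable PLPs-naf of [3]. For those that are not sound, our size bound depends on $T(R)$.

A third is the best possible yield of a sampler for long uniform strings. Lemma 1 approaches $1/e$, while an inequality of Gladkov [8] gives the upper bound $\sqrt2-1+o(1)$.

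## Appendix A

### A.1. Proof of Lemma 2

Let $\kappa\ge2$, $L=m+\kappa$, $B=\kappa+\lceil\log_2m\rceil$ and $\rho=1+2^{1-B}$.

For each $i$, round the smaller of $\pi_i(0),\pi_i(1)$ up to a multiple of $2^{-B}$, and reduce the other accordingly. The reduced value is still at least $\frac12$. The resulting product distribution $\tilde\pi$ therefore satisfies $\pi_i(v)\le\rho\,\tilde\pi_i(v)$ for all $i$ and $v$.

Let $G=2^L-2^{m+1}$. As in arithmetic coding, divide $[0,G)$ into intervals $I_\omega$ of length $G\tilde\pi(\omega)$, in the lexicographic order of $\omega\in\{0,1\}^m$. Let $N(\omega)$ be the number of integer cells $[u,u+1)$ contained in $I_\omega$. Then $0\le G\tilde\pi(\omega)-N(\omega)<2$.

Read the uniform string as an integer $u<2^L$. We assign it a proposal $\omega(u)$ and an acceptance probability $\theta(u)$.

1. If $u<G$ and its cell lies in some $I_\omega$, propose that $\omega$, with $\theta=1$.
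2. If $u<G$ and its cell lies in no interval, propose the zero string, with $\theta=0$.
3. The remaining $2^{m+1}$ integers propose $\omega=u\bmod 2^m$, with $\theta=\frac12\big(G\tilde\pi(\omega)-N(\omega)\big)$. Each $\omega$ is proposed twice in this way.

Thus $\sum_{u:\,\omega(u)=\omega}\theta(u)=G\tilde\pi(\omega)$, and each $\theta(u)$ is a multiple of $2^{-mB-1}$. The endpoints of $I_\omega$ are computable in polynomial time from $\omega$ and the marginals of $\tilde\pi$. By binary search, $\omega(u)$ and $\theta(u)$ have polynomial-size circuits, which we apply to the sampled string.

Let $X$ be the integer spelled by $mB+1$ new fair coins. The test $X\ge(1-\theta)2^{mB+1}$ passes with probability $\theta$. The usual comparison circuit is monotone in the bits of $X$ and the complemented bits of the right side.

Add $2m$ more coins $r_{i,v}$, with probabilities $\pi_i(v)/(\rho\tilde\pi_i(v))\le1$. Leave $many$ unchanged and output $\omega(u)$. Conjoin $some$ with the test and with $\bigwedge_ir_{i,\omega_i}$; the latter is monotone because both polarities of each $\omega_i$ are available. The probability of succeeding with output $\omega$ is
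$$y\cdot2^{-L}G\tilde\pi(\omega)\cdot\frac{\pi(\omega)}{\rho^m\tilde\pi(\omega)}=y\,(1-2^{1-\kappa})\,\rho^{-m}\,\pi(\omega).\tag{4}$$
This is proportional to $\pi(\omega)$. Since $\rho^m\le\exp(2^{1-\kappa})$, the yield is at least $(1-\varepsilon)y$ for a large enough constant $\kappa$. □

### A.2. Proof of Proposition 2

By (4), the yield after Lemma 2 is an explicit rational multiple of the yield before it. The steps in the proof of Theorem 2 that follow Lemma 1 take polynomial time once that yield is known. It therefore suffices, for fixed $\varepsilon$, to construct in polynomial time a uniform sampler with yield at least $e^{-1}-\varepsilon$, together with its exact yield.

Let $q=C(L+1)^2$, for a large integer constant $C$. Take layers $0,\dots,L$ of $q^2$ vertices each, with the following arcs:

1. one arc from a source to each vertex of layer 0, and one from each vertex of layer $L$ to a sink, each open with probability $1/q$;
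2. two arcs, labeled 0 and 1, from each vertex of layer $j-1$ to each vertex of layer $j$, each open with probability $1/(2q^2)$.

The expected number of open source–sink paths is $q^{2(L+1)}\,2^L\,q^{-2}(2q^2)^{-L}=1$.

Let $some$ say that an open path exists. Let $many$ say that two distinct arcs entering the same layer lie on open paths. Let $out_{j,v}$ say that an arc labeled $v$ and entering layer $j$ lies on an open path. These are monotone reachability computations, and success means that exactly one path is open. Exchanging the labels of the arcs entering a layer preserves probabilities, so the output on success is uniform.

*The yield is large.* Fix a path $c$. The sum $\sum_{c'}\Pr(c'\text{ open}\mid c\text{ open})$ equals the mean, over a uniformly random path $c'$, of the reciprocal of the probability that the arcs shared by $c$ and $c'$ are open.

The two paths meet in exactly the set $J$ of layers with probability at most $q^{-2|J|}$. Given $J$, each pair of consecutive layers in $J$ contributes an independent factor of mean $q^2(1+\frac1{2q^2})$. Each of the layers $0$ and $L$ that lies in $J$ contributes a factor $q$.

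Set aside an overall factor of at most $(1+\frac1{2q^2})^L$. Each maximal interval of $J$, together with its share of $q^{-2|J|}$, then contributes at most $1/q$. The exception is the interval $\{0,\dots,L\}$, which contributes 1. There are at most $(L+1)^2$ intervals. Summing over $J$ and removing the term $c'=c$ gives
$$\sum_{c'\ne c}\Pr(c'\text{ open}\mid c\text{ open})\le\Big(1+\frac1{2q^2}\Big)^L\Big(1+\big(1+\tfrac1q\big)^{(L+1)^2}\Big)-1=1+O(1/C).$$
Every term on the left is at most $1/q$. As in Lemma 1, Harris's inequality shows that, given that $c$ is open, no other path is open with probability at least $e^{-1-O(1/C)}$. Summing over $c$ gives the same bound for the yield.

*The yield is computable.* Classify each vertex by whether it is reached from the source by zero, one, or at least two open paths. Given the classes in one layer, the classes of the vertices in the next layer are independent and identically distributed. Their law is rational and depends only on the three class sizes. The class sizes therefore form a Markov chain with $O(q^4)$ states and multinomial transition probabilities. Running it through the layers gives, in polynomial time, the exact probability that exactly one open path reaches the sink. □
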